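# A Branch and Bound Algorithm with the Optimal Exponential Rate for Hessian Lipschitz Continuous Functions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine, up to a factor subexponential in the dimension, the worst-case number of evaluations needed to globally minimise a function with an $L_H$-Lipschitz Hessian over a convex body $\mathcal D\subset\mathbb R^n$. Let $\kappa=(2-\sqrt2)/12$, and let $M$ be the volume of $\mathcal D$ divided by that of a ball of radius $(\varepsilon/\kappa L_H)^{1/3}$. Suppose that $n$ exceeds an absolute constant, that $\mathcal D$ contains a ball of radius $\rho$, and that $\varepsilon\le 8^{-n}L_H\rho^3$. We give a deterministic branch and bound algorithm that encloses the global minimum in an interval of length $\varepsilon$ using $e^{O(\sqrt n\log n)}M$ evaluations of the function, gradient and Hessian. No algorithm, even a randomised one, can guarantee fewer than $M/3$. Methods that rely on the cubic Taylor underestimator, and deterministic non-adaptive methods, need exponentially more. Only evaluations are counted: the auxiliary problems are assumed to be solved exactly and are not claimed to be tractable.

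## 1 Introduction

This paper concerns the cost of computing
$$f^*=\min_{x\in\mathcal D}f(x),\tag{1.1}$$
where $\mathcal D\subset\mathbb R^n$ is compact and convex with nonempty interior, and the Hessian of $f$ has a known Lipschitz constant $L_H>0$. Fowkes, Gould, and Farmer (2011) proposed a branch and bound method for (1.1) that minimises a cubic Taylor underestimator over overlapping balls. Their main result, Theorem 3.3, asserts that the upper and lower bounds come within any $\varepsilon>0$ of each other after finitely many iterations. The bounds were refined by Cartis, Fowkes, and Gould (2015), and further third order schemes are due to Dym (2020) and Kumar and Bajaj (2026).

In fixed dimension the worst-case cost has order $\varepsilon^{-n/3}$ (Nemirovsky and Yudin, 1983). The sharpest dependence on $n$ that we know of is due to Krieg (2019). For functions on the cube with directional derivatives of order up to three bounded by one, he obtains upper and lower bounds of the form $(c\sqrt n\,\varepsilon^{-1/3})^n$. The two values of $c$ differ, so the gap is exponential in $n$. The general reduction of optimization to uniform approximation (Wasilkowski, 1984) cannot close it, because that reduction loses a factor of two in $\varepsilon$, and hence $2^{n/3}$ in the cost. More is known for merely Lipschitz functions: the worst case is exactly a covering problem, in which adaptivity does not help (Sukharev, 1971), and there are nearly tight bounds for individual instances (Bachoc, Cesari, and Gerchinovitz, 2021).

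We remove the exponential gap for Hessian Lipschitz functions. Let $V_n$ be the volume of the unit ball and put
$$\kappa=\frac{2-\sqrt2}{12},\qquad M=\frac{\operatorname{vol}\mathcal D}{V_n}\left(\frac{\kappa L_H}{\varepsilon}\right)^{n/3}.\tag{1.2}$$
Suppose that $n$ is large, that $\mathcal D$ contains a ball of radius $\rho$, and that $\varepsilon\le8^{-n}L_H\rho^3$. We prove that the optimal worst-case number $N$ of evaluations, deterministic or randomised, satisfies
$$M/3\ \le\ N\ \le\ e^{C\sqrt n\log n}M$$
with an absolute constant $C$. On the unit ball, for example, $N^{1/n}=(1+o(1))(\kappa L_H/\varepsilon)^{1/3}$ as $n\to\infty$. By comparison, certification by the cubic underestimator needs at least $(2+\sqrt2)^{n/3}M>1.5^nM$ evaluations, and deterministic non-adaptive methods need at least $2^{n/3}M$. These are statements about evaluations alone. Our subproblems are far harder than the trust region subproblems of Fowkes et al. (2011).

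The algorithm is described in §2, and its convergence and cost are established in §3. Both depend on a new bounding procedure, which is the main contribution and is analysed in §4. In §5 we prove the complexity lower bounds, and §6 concludes.

### 1.1 Notation

We write $\|\cdot\|$ for the $\ell_2$-norm and its induced matrix norm, and $g$ and $H$ for the gradient and Hessian of $f$. We assume that $f$ is $C^2$ near $\mathcal D$ and that $\|H(x)-H(u)\|\le L_H\|x-u\|$ on $\mathcal D$. An *evaluation* at $u$ returns $f(u)$, $g(u)$ and $H(u)$. It determines the quadratic Taylor polynomial $q_u$, which satisfies
$$|f(x)-q_u(x)|\le \tfrac16L_H\|x-u\|^3\qquad(x,u\in\mathcal D).\tag{1.3}$$
A closed ball $\mathcal B$ has centre $x_{\mathcal B}$ and radius $r(\mathcal B)$, and $4\mathcal B$ is the concentric ball of four times the radius. We set
$$\delta=\frac{\log n}{\sqrt n},\qquad b=3\kappa=\frac12-\frac{\sqrt2}4,\qquad a=\frac12+b .$$
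The letter $C$ denotes an absolute constant that may change between occurrences. In §§2–4 we assume $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant.

## 2 Description of the Algorithm

Let $\mathcal D$ contain a ball of radius $\rho$, and let $0<\varepsilon\le8^{-n}L_H\rho^3$. With the absolute constant $C_1$ of Theorem 4.6 below, define
$$r_*=\left(\frac{\varepsilon}{(\kappa+C_1\delta)L_H}\right)^{1/3}\le 3\cdot2^{-n}\rho.\tag{2.1}$$
Let $\ell\ge0$ be the largest integer with $2^\ell nr_*\le\rho/n$. We use balls on levels $0,\dots,\ell+1$, with centres in $\mathcal D$ and radii
$$r_j=2^{\ell-j}nr_*\quad(0\le j\le\ell),\qquad r_{\ell+1}=(3\varepsilon/L_H)^{1/3}\le r_\ell .$$
A ball $\mathcal B$ is called *inner* if it is on level $\ell$ and $4\mathcal B\subset\mathcal D$.

If $\mathcal B$ is not inner, we let $x^+_{\mathcal B}$ minimise $q_{x_{\mathcal B}}$ over $\mathcal B\cap\mathcal D$ and set
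$$\beta(\mathcal B)=f(x_{\mathcal B}^+),\qquad \alpha(\mathcal B)=q_{x_{\mathcal B}}(x_{\mathcal B}^+)-\tfrac16L_Hr(\mathcal B)^3.\tag{2.2}$$
If $\mathcal B$ is inner, we let $x_{\mathcal B}^+\in4\mathcal B$ be the point returned by Algorithm 4.1 and set
$$\beta(\mathcal B)=f(x_{\mathcal B}^+),\qquad\alpha(\mathcal B)=\beta(\mathcal B)-\varepsilon.\tag{2.3}$$
The bound $\alpha$ in (2.3) is guaranteed only when $\mathcal B$ contains a global minimiser. It is thus a quasi-lower bound in the sense of Dym and Kovalsky (2019).

**Algorithm 2.1. Branch and Bound with the Optimal Exponential Rate**

0. Set $k=0$ and let $\mathcal L_0$ be the covering $\mathcal P_0$ of §2.1. Let $U_0$ and $L_0$ be the least values of $\beta$ and $\alpha$ on $\mathcal L_0$.
1. While $U_k-L_k>\varepsilon$:
   - (a) Delete from $\mathcal L_k$ every ball with $\alpha(\mathcal B)>U_k$.
   - (b) Select $\mathcal B\in\mathcal L_k$ with $\alpha(\mathcal B)=L_k$.
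   - (c) Form $\mathcal L_{k+1}$ by replacing $\mathcal B$ with those of its children that have not been generated before, and compute their bounds.
   - (d) Let $U_{k+1}$ be the least $\beta$ computed so far, and $L_{k+1}$ the least $\alpha$ on $\mathcal L_{k+1}$. Increase $k$ by one.
2. Return $L_k$, $U_k$ and the point at which $U_k$ was attained.

### 2.1 Splitting Rule

We do not use the $3^n$ rule of Fowkes et al. (2011). For $n\ge5$ it misses points of the parent, since $x_{\mathcal B}+r(\mathcal B)e_1$ is at distance at least $(1-n^{-1/2})r(\mathcal B)>r(\mathcal B)/2$ from every new centre.

Instead, for $j\le\ell$, let $\mathcal P_j$ be a smallest covering of $\mathcal D$ by balls of radius $r_j$ with centres in $\mathcal D$. Let $\mathcal P_{\ell+1}$ be a smallest such covering, with radius $r_{\ell+1}$, of the strip
$$\mathcal S=\{x\in\mathcal D:\operatorname{dist}(x,\partial\mathcal D)\le5r_\ell\}.$$
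The *children* of $\mathcal B\in\mathcal P_j$ are the members of $\mathcal P_{j+1}$ that meet $\mathcal B\cap\mathcal D$. They cover $\mathcal B\cap\mathcal D$ if $j<\ell$. They also do so if $j=\ell$ and $\mathcal B$ is not inner, because then $\mathcal B\cap\mathcal D\subset\mathcal S$.

## 3 Proof of Convergence

Two lemmata, one on the bounds and one on the coverings, lead to the main theorem.

**Lemma 3.1.** *The bounds (2.2) and (2.3) have the following properties.*

- *(C1) $\beta(\mathcal B)\ge f^*$ always, and $\alpha(\mathcal B)\le f^*$ if $\mathcal B$ contains a global minimiser.*
- *(C2) $\beta(\mathcal B)-\alpha(\mathcal B)\le\varepsilon$ if $\mathcal B$ is inner or on level $\ell+1$.*
- *(C3) They cost at most $n^ne^{12n\delta}$ evaluations for an inner ball and two for any other ball, all at points of $\mathcal D$.*

**Proof:** For (2.2), inequality (1.3) gives $\alpha(\mathcal B)\le\min_{\mathcal B\cap\mathcal D}f$ and $\beta(\mathcal B)-\alpha(\mathcal B)\le L_Hr(\mathcal B)^3/3$. The last quantity equals $\varepsilon$ on level $\ell+1$. For (2.3), apply Theorem 4.6 and note that $(\kappa+C_1\delta)L_H(r_\ell/n)^3=\varepsilon$. □

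**Lemma 3.2.** *The coverings satisfy*
$$\sum_{j=0}^{\ell}|\mathcal P_j|\le n^{-n}e^{Cn\delta}M,\qquad|\mathcal P_{\ell+1}|\le Cn^4M.$$

**Proof:** We first recall the argument of Rogers (1957). Let $X\subset\mathcal D$ be nonempty and compact, let $X_r$ be its closed $r$-neighbourhood, and put $Q=\operatorname{vol}X_r/(V_nr^n)\ge1$. Draw $\lceil4Qn\log n\rceil$ independent uniform points from $X_r$. As $(1-1/n)^n\ge1/4$, a given point of $X_{r/n}$ is farther than $(1-1/n)r$ from all of them with probability at most $n^{-n}$. Fix a draw for which such points have total volume at most $n^{-n}\operatorname{vol}X_r$.

Among the points of $X$ farther than $r$ from every drawn point, take a maximal set with mutual distances above $2r/n$. The balls of radius $r/n$ about its members are disjoint and lie in the exceptional set, so it has at most $Q$ members. Hence $(4n\log n+2)Q$ balls of radius $r$ cover $X$. Projecting their centres onto $\mathcal D$ preserves the covering.

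Place the origin at the centre of a ball of radius $\rho$ in $\mathcal D$. Then $\mathcal D_r\subset(1+r/\rho)\mathcal D$, which has volume at most $e\operatorname{vol}\mathcal D$ when $r\le\rho/n$. Summing a geometric series gives
$$\sum_{j\le\ell}|\mathcal P_j|\le Cn\log n\,\frac{\operatorname{vol}\mathcal D}{V_n(nr_*)^n}=Cn\log n\cdot n^{-n}(1+C_1\delta/\kappa)^{n/3}M,$$
which proves the first bound.

The $r_{\ell+1}$-neighbourhood of $\mathcal S$ lies in $(1+r_\ell/\rho)\mathcal D$ and misses the interior of $(1-6r_\ell/\rho)\mathcal D$. By (2.1) its volume is at most
$$7en(r_\ell/\rho)\operatorname{vol}\mathcal D\le Cn^22^{-n}\operatorname{vol}\mathcal D.$$
Since $\operatorname{vol}\mathcal D/(V_nr_{\ell+1}^n)=(3\kappa)^{-n/3}M\le2^nM$, the second bound follows. □

**Theorem 3.3.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, let the compact convex set $\mathcal D\subset\mathbb R^n$ contain a ball of radius $\rho$, and let $0<\varepsilon\le8^{-n}L_H\rho^3$. For every $f$ whose Hessian is $L_H$-Lipschitz on $\mathcal D$, Algorithm 2.1 terminates with*
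$$L_k\le f^*\le U_k\le L_k+\varepsilon.$$
*It evaluates $f$ only in $\mathcal D$, and the number of evaluations is at most*
$$e^{C\sqrt n\log n}\ \frac{\operatorname{vol}\mathcal D}{V_n}\left(\frac{(2-\sqrt2)L_H}{12\,\varepsilon}\right)^{n/3}.$$

**Proof:** A selected ball satisfies $\beta(\mathcal B)-\alpha(\mathcal B)\ge U_k-L_k>\varepsilon$. By (C2) it is neither inner nor on level $\ell+1$, so its children cover $\mathcal B\cap\mathcal D$.

Fix a global minimiser $x^*$. At any iteration, consider a ball of greatest level among the generated balls that contain $x^*$. It has not been split, since otherwise a ball on the next level containing $x^*$ would have been generated. By (C1) it has not been deleted. It is therefore in $\mathcal L_k$, and $L_k\le f^*\le U_k$.

Each of the finitely many balls is generated at most once, so the algorithm terminates. By (C3) and Lemma 3.2 it uses at most
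$$n^ne^{12n\delta}\cdot n^{-n}e^{Cn\delta}M+Cn^4M$$
evaluations. Since $n\delta=\sqrt n\log n$, this is the stated bound. □

## 4 Computing the Lower Bound

Let $4\mathcal B\subset\mathcal D$ and put $r=r(\mathcal B)/n$. Replacing $f$ by $x\mapsto f(x_{\mathcal B}+rx)/(L_Hr^3)$, we may assume that
$$L_H=1,\qquad\mathcal B=\{x:\|x\|\le n\}.$$
Any global minimiser $x^*\in\mathcal B$ has $g(x^*)=0$. We want to come within about $\kappa$ of $f^*$ using about $n^n$ evaluations, which is the number of unit balls needed to cover $\mathcal B$.

**Lemma 4.1.** *If $x^*,u\in4\mathcal B$, $g(x^*)=0$ and $s=x^*-u$, then*
$$f(x^*)\ge f(u)+a\,g(u)^Ts+b\,s^TH(u)s-\kappa\|s\|^3.$$

**Proof:** Let $\theta=\sqrt2/4$, so that $a=1-\theta$ and $b=\frac12-\theta$. If $\psi''$ is Lipschitz and $\psi'(0)=0$, two integrations by parts give
$$\psi(0)=\psi(1)-a\psi'(1)+b\psi''(1)-\int_0^1\big(\tfrac12t^2-\theta t\big)\psi'''(t)\,dt.\tag{4.1}$$
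Moreover $\int_0^1|\frac12t^2-\theta t|\,dt=\frac16-\frac\theta2+\frac43\theta^3=\kappa$. Apply this to $\psi(t)=f(x^*-ts)$, for which $|\psi'''|\le\|s\|^3$ almost everywhere. □

A fixed covering by unit balls would suffice if the two middle terms in Lemma 4.1 were never negative. Moving each centre to a local minimiser of $f$ would ensure this, but could destroy the covering. We therefore keep a finite set $S$ of candidate locations for $x^*$, and minimise $f$ locally together with a barrier built from $S$. The barrier is designed so that the resulting point settles nearly a fraction $n^{-n}$ of $S$, whatever $f$ may be.

### 4.1 Constructing a barrier

Let $S\subset\mathcal B$ be finite and nonempty, and define
$$\gamma(v)=\Big(\frac n{2\pi}\Big)^{n/2}e^{-n\|v\|^2/2},\qquad\mu(y)=\frac1{|S|}\sum_{x\in S}\gamma(x-y),\qquad\pi_y(x)=\frac{\gamma(x-y)}{|S|\,\mu(y)}.$$
Thus $\pi_y$ is the conditional law of a uniform point $x\in S$, given its Gaussian perturbation $y$. We write $\mathbb E_y$ for expectation over $x\sim\pi_y$, $\Sigma(y)$ for the covariance matrix, and $m(y)=\mathbb E_y(x-y)$. Differentiation gives the classical identities (Robbins, 1956; Hatsell and Nolte, 1971)
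$$\nabla\log\mu=n\,m,\qquad D\big(y+m(y)\big)=n\Sigma.$$
The map $Z(y)=y+(1-\delta)m(y)$ therefore has Jacobian $nA$, where
$$A=(1-\delta)\Sigma+(\delta/n)I.$$
It is the gradient of a smooth strongly convex function, and so is a diffeomorphism of $\mathbb R^n$. For functions of $z=Z(y)$ define
$$\mathcal G\phi(z)=\operatorname{tr}\big(A(y)\nabla^2\phi(z)\big)+m(y)^T\nabla\phi(z).$$
The right-hand side equals $(n\mu)^{-1}\operatorname{div}_y\big(\mu\,(\nabla\phi)\circ Z\big)$. Consequently, for compactly supported $\chi$,
$$\int(\chi\,\mathcal G\phi)(Z(y))\,\mu(y)\,dy=-\int\nabla\chi(Z(y))^TA(y)\nabla\phi(Z(y))\,\mu(y)\,dy.\tag{4.2}$$
Symmetric operators of this kind are familiar in optimal transport (see Kolesnikov, 2014).

**Lemma 4.2.** *There are an open set $\mathcal U\subset\{\|z\|\le n+2\}$ and a smooth function $\Phi$ on $\mathcal U$, depending only on $S$, such that $\min\Phi=0$, $\Phi\to\infty$ at $\partial\mathcal U$, and*
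$$\mathcal G\Phi\le\delta+2n^{-7}\|\nabla\Phi\|^2.\tag{4.3}$$
*Moreover, if $Z(y)\in\mathcal U$ and $\zeta(x)=\big|\|x-y\|^2-1\big|$, then*
$$\mathbb E_y\zeta^3\le C\delta^3,\qquad\pi_y(\zeta>20\delta)\le4n^{-8},\qquad\|m(y)\|\le2,\tag{4.4}$$
$$\pi_y(x)\le Cn^{n+12}e^{10n\delta}/|S|\quad\text{whenever }\zeta(x)\le20\delta.\tag{4.5}$$

**Proof:** Let $K=\{\|y\|\le n+2\}$ and
$$h(y)=\mathbb E_y\cosh\big(\sqrt n(\|x-y\|^2-1)\big)+\frac1{\mu(y)\operatorname{vol}K}.$$
By Sard's theorem $h$ has a regular value $T\in[n^{12},2n^{12}]$. Put $\Omega=\{h<T\}$.

For $y\in\Omega$, Markov's inequality gives $\pi_y(\zeta>t\delta)\le4n^{12-t}$ for all $t>0$. This proves the first two claims of (4.4). It follows that $\mathbb E_y\|x-y\|^2\le1+C\delta$, and hence that $\|m\|\le2$, $\operatorname{tr}A\le2$ and $\Omega\subset K$. Also $Z(\Omega)\subset K$, since $Z(y)=\delta y+(1-\delta)\mathbb E_yx$.

If $\zeta(x)\le20\delta$, then $\gamma(x-y)\le(n/2\pi e)^{n/2}e^{10n\delta}$. Integrating $\gamma$ over the unit ball shows that $V_n\le(2\pi e/n)^{n/2}$. Together with $1/\mu(y)\le TV_n(n+2)^n$, these facts prove (4.5).

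The set $Z(\Omega)$ is bounded and has smooth boundary, and by (4.2) the operator $\mathcal G$ is symmetric and uniformly elliptic on it. We use the standard facts that the least Dirichlet eigenvalue $\lambda$ of $-\mathcal G$ minimises the Rayleigh quotient, and that on some component $\mathcal U$ it has a smooth positive eigenfunction $\phi$ vanishing continuously on $\partial\mathcal U$ (Evans, 2010, §6.5). The test function $(T-h)\circ Z^{-1}$ and the bound $nA\succeq\delta I$ give
$$\lambda\le\frac{(n\delta)^{-1}\int_\Omega\|\nabla h\|^2\mu\,dy}{\int_\Omega(T-h)^2\mu\,dy}.$$

We estimate the denominator first. A chi-squared variable $X$ with $n$ degrees of freedom satisfies $\mathbb Ee^{t(X-n)}\le e^{2nt^2}$ for $|t|\le1/4$. Taking $t=\pm n^{-1/2}$ yields $\int_Kh\mu\le e^2+1<9$. Markov's inequality gives $\int_K\mu\ge3/4$, and then shows that $\{h\le T/2\}$ has $\mu$-measure at least $3/4-18/T\ge1/2$. In particular $\Omega$ is nonempty, and the denominator is at least $T^2/8$.

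On $\Omega$ we have $\|x-y\|\le2n+2$ for all $x\in S$. The logarithmic gradients in $y$ of $\pi_y(x)$, of the hyperbolic cosine and of $1/\mu$ therefore have norm at most $Cn^2$. Thus $\|\nabla h\|\le Cn^2h$, and $\int_\Omega\|\nabla h\|^2\mu\le Cn^4T$. We conclude that
$$\lambda\le Cn^3/(\delta T)\le n^{-7}\delta.$$

Normalise $\max\phi=1$ and set $\Phi=-n^7\log\phi$ on $\mathcal U$. Then
$$\mathcal G\Phi=n^7\lambda+n^{-7}\nabla\Phi^TA\nabla\Phi,$$
which gives (4.3). □

### 4.2 Finding a stationary point

We couple $f$ to $\Phi$ by doubling the variables, as in the theory of viscosity solutions (Crandall, Ishii, and Lions, 1992). Let
$$\omega(d)=\tfrac12\|d\|^2+\tfrac14\|d\|^4,\qquad E(u,z)=f(u)+\omega(z-u)+\Phi(z).$$
We decrease $E$ by a regularised Newton iteration in the manner of Nesterov and Polyak (2006). Let $u_0$ minimise $q_{x_{\mathcal B}}$ over $\mathcal B$, and let $z_0$ minimise $\Phi$. Given $u_j$, evaluate $f$ there and choose
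$$(u_{j+1},z_{j+1})\in\mathop{\rm arg\,min}_{\|u-u_j\|\le\delta,\ z\in\mathcal U}\ q_{u_j}(u)+\delta\|u-u_j\|^2+\omega(z-u)+\Phi(z).\tag{4.6}$$
A minimiser exists because $\Phi\to\infty$ at $\partial\mathcal U$.

The descent *fails* if $\|z_{j+1}-u_{j+1}\|>2.2n$ or $j\ge n^6$. Otherwise it *succeeds*, with output $(u,z)=(u_{j+1},z_{j+1})$, as soon as $\|u_{j+1}-u_j\|<\delta$. Until failure we have $\|u_j\|\le3.2n+2$, so all the trust regions lie in $4\mathcal B$.

**Lemma 4.3.** *If $\mathcal B$ contains a global minimiser, the descent succeeds. Whenever it succeeds, put*
$$d=z-u,\qquad p=\nabla\omega(d)=(1+\|d\|^2)d,\qquad P=\nabla^2\omega(d)=(1+\|d\|^2)I+2dd^T.$$
*Then*
$$\nabla\Phi(z)=-p,\qquad\|g(u)-p\|\le3\delta^2,\tag{4.7}$$
*and for all $s,v\in\mathbb R^n$,*
$$s^TH(u)s+3\delta\|s\|^2+(s-v)^TP(s-v)+v^T\nabla^2\Phi(z)v\ge0.\tag{4.8}$$
*In particular $\nabla^2\Phi(z)\succeq-P$.*

**Proof:** Comparing with $(u_j,z_j)$ in (4.6) and using (1.3) gives
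$$E(u_{j+1},z_{j+1})\le E(u_j,z_j)-\tfrac56\delta\|u_{j+1}-u_j\|^2.$$
If $\mathcal B$ contains a global minimiser, then $f(u_0)\le f^*+n^3/3$. Since $\|z_0-u_0\|\le2n+2$, we have $E(u_0,z_0)\le f^*+5n^4$. As $f\ge f^*$ on $4\mathcal B$ and $\Phi\ge0$, every iterate satisfies $\|z_j-u_j\|\le20^{1/4}n<2.2n$. There are at most $6n^4/\delta^3<n^6-1$ steps of length $\delta$, so the descent succeeds.

On success, the minimiser in (4.6) is interior. Its first order conditions are $\nabla\Phi(z)=-p$ and $\nabla q_{u_j}(u)+2\delta(u-u_j)=p$. These give (4.7), since $\|g(u)-\nabla q_{u_j}(u)\|\le\delta^2/2$. Its second order condition gives (4.8), since $H(u_j)\preceq H(u)+\delta I$. □

### 4.3 Discarding candidates

The cubic term in Lemma 4.1 is controlled by the following moment inequality.

**Lemma 4.4.** *If $\xi$ is a random unit vector with mean $\bar\xi$, then for every $d\in\mathbb R^n$*
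$$\mathbb E\|\xi-\bar\xi+d\|^3\le1-3\bar\xi^Td+3\|d\|^2+\tfrac14\|d\|^4.$$

**Proof:** Put $w=\bar\xi-d$ and $t=\|w\|$. We claim that
$$\|\xi-w\|^3\le1+3t^2+\tfrac14t^4-(3+t^2)\,\xi^Tw.$$
As functions of $\xi^Tw\in[-t,t]$, the left side $(1+t^2-2\xi^Tw)^{3/2}$ is convex and the right side is affine. It suffices to check the endpoints, where the claim reads $|1\pm t|^3\le(1\pm t)^3+t^4/4$. This holds because $(t-1)^3\le27t^4/256$.

Taking expectations and substituting $\bar\xi=w+d$ gives the upper bound
$$1-3w^Td-\tfrac34t^4-t^2w^Td.$$
Young's inequality $t^3\|d\|\le\frac34t^4+\frac14\|d\|^4$ completes the proof. □

After a successful descent, let $y=Z^{-1}(z)$, $m=m(y)$ and $\bar x=y+m=z+\delta m$. Assign to each $x\in S$ the score
$$\sigma(x)=a\,p^T(x-u)-b\,d^TPd-b\,(x-\bar x)^T\nabla^2\Phi(z)(x-\bar x)-\kappa\|x-u\|^3,$$
and define
$$S'=\{x\in S:\ \zeta(x)\le20\delta,\ \ \sigma(x)\ge\mathbb E_y\sigma-\delta\}.\tag{4.9}$$

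**Lemma 4.5.** *After any successful descent, $|S'|\ge n^{-n}e^{-11n\delta}|S|$. If a global minimiser $x^*\in\mathcal B$ lies within distance $\delta$ of $S'$, then $f(u)\le f^*+\kappa+C_1\delta$, where $C_1$ is an absolute constant.*

**Proof:** Put $t=\|d\|\le2.2n$ and $\eta=\delta(1+t^4)$. Note that $\|p\|=t+t^3$, $\|P\|=1+3t^2$ and $d^TPd=t^2+3t^4$.

*The mean score.* We estimate the terms of $\sigma$ in turn. Since $\bar x-u=d+\delta m$,
$$\mathbb E_y\,p^T(x-u)\ge t^2+t^4-C\eta.$$
By (4.3), (4.7) and $\|p\|^2\le Cn^6$,
$$\operatorname{tr}(A\nabla^2\Phi)=\mathcal G\Phi+m^Tp\le m^Tp+C\delta.$$
Now $(1-\delta)\Sigma=A-(\delta/n)I$ and $\operatorname{tr}\nabla^2\Phi\ge-n\|P\|$. Therefore
$$\mathbb E_y(x-\bar x)^T\nabla^2\Phi\,(x-\bar x)=\operatorname{tr}(\Sigma\nabla^2\Phi)\le(1+t^2)\,m^Td+C\eta.$$

For the cubic term let $\xi=(x-y)/\|x-y\|$, or any unit vector if $x=y$. Then $\|x-y-\xi\|\le\zeta$, so (4.4) gives $\|m-\bar\xi\|\le C\delta$. The vector $x-u=(x-y)-m+d+\delta m$ thus differs from $\xi-\bar\xi+d$ by at most $C\delta$ in $L^3(\pi_y)$. As $\|\xi-\bar\xi+d\|\le2+t$, Minkowski's inequality and Lemma 4.4 yield
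$$\mathbb E_y\|x-u\|^3\le1-3m^Td+3t^2+\tfrac14t^4+C\eta.$$

When these estimates are combined, the terms linear in $d$ cancel because $b=3\kappa$. We are left with
$$\mathbb E_y\sigma\ge-\kappa+(a-2b)t^2-b\,t^2m^Td+(a-3b-\kappa/4)t^4-C\eta.$$
Here $a-2b>0.35$ and $a-3b-\kappa/4>0.19$, while
$$b\,t^2|m^Td|\le0.3t^3\le0.35t^2+0.065t^4.$$
Hence
$$\mathbb E_y\sigma\ge-\kappa+\tfrac18t^4-C\eta.\tag{4.10}$$

*The size of $S'$.* For $n\ge n_0$, (4.10) implies $\mathbb E_y\sigma\ge-1$. On the other hand $\sigma\le Cn^4$ on $S$, because $\nabla^2\Phi\succeq-P$, $\|x-u\|\le5n$ and $\|x-\bar x\|\le2n$. A random variable with mean zero that is bounded above by $R$ is at least $-\delta$ with probability at least $\delta/(R+\delta)$. Applying this to $\sigma-\mathbb E_y\sigma$ and using (4.4), we obtain
$$\pi_y(S')\ge\delta/(Cn^4)-4n^{-8}\ge n^{-5}.$$
By (4.5), $|S'|\ge|S|\,n^{-n-17}e^{-10n\delta}/C\ge n^{-n}e^{-11n\delta}|S|$.

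*The value at $u$.* Let $x\in S'$ and $\|x-x^*\|\le\delta$. Take $s=x^*-u$ and $v=x-\bar x$. Then $\|s-v-d\|\le3\delta$, and $\|s\|\le5+t$ because $\|x-y\|\le2$ and $\|z-y\|\le2$. From (4.7) and (4.8),
$$g(u)^Ts\ge p^T(x-u)-C\eta,\qquad s^TH(u)s\ge-d^TPd-v^T\nabla^2\Phi(z)v-C\eta.$$
Also $\|s\|^3\le\|x-u\|^3+C\eta$. Lemma 4.1, (4.9) and (4.10) now give
$$f^*\ge f(u)+\sigma(x)-C\eta\ge f(u)-\kappa+\tfrac18t^4-C\delta(1+t^4).$$
For $n\ge n_0$ the coefficient of $t^4$ is nonnegative, and the claim follows. □

**Algorithm 4.1. Bounding Procedure for an Inner Ball**

0. Evaluate $f$ at $x_{\mathcal B}$. Let $S$ be a maximal subset of $\mathcal B$ with mutual distances above $\delta$.
1. While $S\ne\emptyset$:
   - (a) Construct the barrier $\Phi$ of Lemma 4.2 for $S$.
   - (b) Run the descent (4.6). If it fails, go to step 2.
   - (c) Evaluate $f$ at its output $u$, and remove the set (4.9) from $S$.
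2. Return the evaluated point $x_{\mathcal B}^+$ with the least value of $f$.

We state the outcome in the original scaling.

**Theorem 4.6.** *Let $n\ge n_0$ and $4\mathcal B\subset\mathcal D$. Algorithm 4.1 uses at most $n^ne^{12n\delta}$ evaluations, all in $4\mathcal B$. If $\mathcal B$ contains a global minimiser, then*
$$f(x_{\mathcal B}^+)\le f^*+(\kappa+C_1\delta)\,L_H\big(r(\mathcal B)/n\big)^3.$$

**Proof:** Initially $|S|\le(1+2n/\delta)^n\le e^{n^2}$. By Lemma 4.5 there are at most $1+n^{n+2}e^{11n\delta}$ passes through step 1. Each costs at most $n^6+2$ evaluations, which proves the first claim.

If $\mathcal B$ contains a global minimiser $x^*$, no descent fails, by Lemma 4.3. Every point of the initial set $S$ is therefore removed eventually. One of these points lies within $\delta$ of $x^*$, and Lemma 4.5 applies to the pass that removes it. □

## 5 Optimality of the Algorithm

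The lower bounds come from a radial extension of the extremal function in (4.1). Radial extremal splines are an established tool in optimal recovery (see Babenko, Borodachov, and Skorokhodov, 2010, for the second order case), and we claim no novelty for this method. In this section $n\ge2$ and $\varepsilon>0$ are arbitrary.

**Lemma 5.1.** *There is a function $W\in C^2(\mathbb R^n)$ with $1$-Lipschitz Hessian that vanishes for $\|x\|\ge1$ and satisfies $W(0)=-\kappa$ and $\nabla W(0)=0$.*

**Proof:** Let $\psi\in C^2[0,\infty)$ vanish on $[1,\infty)$, with $\psi'''=-1$ on $(0,1/\sqrt2)$ and $\psi'''=1$ on $(1/\sqrt2,1)$. Then $\psi'(0)=\int_0^1t\psi'''(t)\,dt=0$, and (4.1) gives $\psi(0)=-\kappa$. Hence $W(x)=\psi(\|x\|)$ is $C^2$ and has the required values.

Let $r=\|x\|\notin\{0,1/\sqrt2,1\}$, let $v$ be a unit vector, and put $c=v^Tx/r$. Then
$$D^3W(x)[v,v,v]=\psi'''(r)c^3+3c(1-c^2)\,\frac{r\psi''(r)-\psi'(r)}{r^2}.$$
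The last fraction equals $r^{-2}\int_0^rt\psi'''(t)\,dt$, and so has modulus at most $1/2$. The whole expression therefore has modulus at most $(3|c|-|c|^3)/2\le1$.

The norm of a symmetric trilinear form on Euclidean space is attained on the diagonal (Banach, 1938), so $\|D^3W(x)\|\le1$. Integration gives the Lipschitz bound along segments that avoid the origin, and continuity gives it in general. □

**Theorem 5.2.** *Consider algorithms that may evaluate anywhere in $\mathbb R^n$, and that must return $U\in[f^*,f^*+\varepsilon]$ for every $f$ with $L_H$-Lipschitz Hessian.*

1. *A randomised algorithm that is correct with probability at least $2/3$ makes at least $M/3$ evaluations in expectation on $f\equiv0$.*
2. *A deterministic algorithm whose evaluation points are fixed in advance makes at least $2^{n/3}M$ evaluations.*

**Proof:** Write $W_{x,r}=L_Hr^3W((\cdot-x)/r)$, which has an $L_H$-Lipschitz Hessian.

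For the first part, take $r$ with $\kappa L_Hr^3>\varepsilon$ and any $x\in\mathcal D$. The event $U\ge0$ has probability at least $2/3$ for $f\equiv0$, and at most $1/3$ for $f=W_{x,r}$. With the same random choices, the two runs coincide unless the run on $f\equiv0$ evaluates within distance $r$ of $x$. It must therefore do so with probability at least $1/3$. Integrating over $x\in\mathcal D$ shows that its number $N$ of evaluations satisfies $V_nr^n\,\mathbb EN\ge\frac13\operatorname{vol}\mathcal D$. Now let $r$ decrease to $(\varepsilon/\kappa L_H)^{1/3}$.

For the second part, suppose that there are $N<2^{n/3}M$ points. Choose $r$ with $2\kappa L_Hr^3>\varepsilon$ and $NV_nr^n<\operatorname{vol}\mathcal D$. Some $x\in\mathcal D$ is farther than $r$ from all the points, so the two functions $R\|\cdot-x\|^2\pm W_{x,r}$ give identical data. For large $R$ both are convex and minimised at $x$. Their minima differ by more than $\varepsilon$, so no value of $U$ is correct for both. □

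Finally, on $f\equiv0$ the cubic underestimator $q_u(x)-L_H\|x-u\|^3/6$ is at least $-\varepsilon$ only within distance $(6\varepsilon/L_H)^{1/3}$ of $u$. A certificate made of such underestimators therefore needs at least $(6\kappa)^{-n/3}M=(2+\sqrt2)^{n/3}M$ evaluations, whatever splitting rule is used.

## 6 Conclusions

For large $n$ and $\varepsilon\le8^{-n}L_H\rho^3$, we have strengthened finite convergence of branch and bound for Hessian Lipschitz functions to an evaluation bound that is optimal within a factor $e^{O(\sqrt n\log n)}$ on every convex body. The constant governing the exponential rate is $(2-\sqrt2)/12$. Randomisation cannot improve this rate, and a deterministic method must be adaptive to attain it.

We do not know whether the remaining factor can be made polynomial in $n$, or whether the same rate can be achieved with polynomial arithmetic work per evaluation.

## References

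V. F. Babenko, S. V. Borodachov, and D. S. Skorokhodov. Optimal Recovery of Isotropic Classes of Twice-Differentiable Multivariate Functions. *Journal of Complexity*, 26, 2010.

F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-Dependent Bounds for Zeroth-order Lipschitz Optimization with Error Certificates. arXiv:2102.01977, 2021.

S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7, 1938.

C. Cartis, J. M. Fowkes, and N. I. M. Gould. Branching and Bounding Improvements for Global Optimization Algorithms with Lipschitz Continuity Properties. *Journal of Global Optimization*, 61, 2015.

M. G. Crandall, H. Ishii, and P.-L. Lions. User's Guide to Viscosity Solutions of Second Order Partial Differential Equations. *Bulletin of the American Mathematical Society*, 27, 1992.

N. Dym. Quasi Branch and Bound for Smooth Global Optimization. arXiv:2005.13728, 2020.

N. Dym and S. Z. Kovalsky. Linearly Converging Quasi Branch and Bound Algorithms for Global Rigid Registration. arXiv:1904.02204, 2019.

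L. C. Evans. *Partial Differential Equations*, second edition. American Mathematical Society, 2010.

J. M. Fowkes, N. I. M. Gould, and C. L. Farmer. A Branch and Bound Algorithm for the Global Optimization of Hessian Lipschitz Continuous Functions. Technical Report RAL-TR-2011-020, Rutherford Appleton Laboratory, 2011.

C. Hatsell and L. Nolte. Some Geometric Properties of the Likelihood Ratio. *IEEE Transactions on Information Theory*, 17, 1971.

A. V. Kolesnikov. Hessian Metrics, CD(K,N)-Spaces, and Optimal Transportation of Log-Concave Measures. *Discrete and Continuous Dynamical Systems*, 34, 2014.

D. Krieg. Uniform Recovery of High-Dimensional $C^r$-Functions. *Journal of Complexity*, 50, 2019. arXiv:1805.06220.

K. Kumar and I. Bajaj. A Cubic Underestimator for Deterministic Global Optimization. arXiv:2610.33836, 2026.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

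Yu. Nesterov and B. T. Polyak. Cubic Regularization of Newton Method and its Global Performance. *Mathematical Programming*, 108, 2006.

H. Robbins. An Empirical Bayes Approach to Statistics. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 1956.

C. A. Rogers. A Note on Coverings. *Mathematika*, 4, 1957.

A. G. Sukharev. Optimal Strategies of the Search for an Extremum. *USSR Computational Mathematics and Mathematical Physics*, 11, 1971.

G. W. Wasilkowski. Some Nonlinear Problems are as Easy as the Approximation Problem. *Computers and Mathematics with Applications*, 10, 1984.
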